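# Delay Margin of Scale-free Adaptive Cooperative Control over Switching Communication Graphs: Exact Conditions and a Counterexample

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The adaptive protocol that raises each agent's gain at the rate of its squared disagreement needs no knowledge of the network. It was proposed for Microgrid voltage control with the claim that it tolerates arbitrary switching together with arbitrary communication delays. This paper shows that the claim is false and finds the condition that replaces it. To every time-varying directed graph that is rooted at all times we assign a number $\tau^*$, which depends only on when each link is present. If the delays have a bound below $\tau^*$, the protocol regulates every stabilizable linear agent model to a constant equilibrium. For periodic switching and a class of single-input agents that includes the double integrator, $\tau^*$ is the exact margin: under any larger bound, some time-varying delays cause divergence. For these agents, a finite family of rooted graphs tolerates arbitrary switching and bounded time-varying delays if and only if it passes a polynomial-time combinatorial test. On a ring of $N$ generators with one lead and at most one failed link at a time, the critical dwell time is $N-2$ times the delay bound. For suitable initial data, divergence also occurs with five double integrators, three undirected trees and any constant positive delay.**

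## I. INTRODUCTION

In distributed secondary voltage control, the inverter interfaced distributed generators (IIDGs) of a Microgrid must agree on a reactive power reference that only a few of them receive. After feedback linearization, each IIDG is a double integrator [1]. The links between IIDGs lose packets and deliver the others late, so a protocol has to withstand switching and delay at the same time.

For single integrators with bounded gains, the combination is harmless: bounded delays do not destroy consensus on repeatedly connected graphs [2], [3]. Second-order agents can inherit this property by using their own velocities [4]. In power networks, delay-dependent conditions for switching undirected graphs are given in [5], and a design for constant delays of any size is given in [6].

For agents with only relative measurements, the usual way to avoid knowledge of the network is high-gain adaptation, which goes back to work such as [7]. Without delays, adaptive protocols are available for switching undirected graphs [8] and for fixed directed graphs [9], [10]. Scale-free linear protocols handle delays on fixed graphs by exchanging additional controller variables [11].

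Nojavanzadeh, Lotfifard, Liu, Saberi and Stoorvogel [1] asked for all of these properties at once. Their Theorems 1 and 2 assert that a simple adaptive protocol regulates double integrators on connected undirected graphs for every network size, dwell time and set of constant delays. The delay step of their proof applies a criterion for linear time-invariant systems to a loop that is nonlinear and time-varying.

This paper determines when that protocol works. The contributions are:

1. We prove regulation whenever the delay bound is below a combinatorial number $\tau^*$. This covers all stabilizable linear agents, rooted directed graphs and time-varying delays, with no change to the protocol.
2. For periodic switching and a class of agents containing the double integrator, we prove that $\tau^*$ is the exact margin for time-varying delays.
3. For the same agents, we characterize the families of rooted graphs that are safe under arbitrary switching. For the other families we give a sufficient dwell time, which is sharp on rings.
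4. We disprove Theorems 1 and 2 of [1] under their own hypotheses, with a constant uniform delay.

The mechanism of failure is simple. An agent may listen to a neighbor that is connected to the reference now, but receive a value sent when that neighbor was not. An error can then circulate forever although the graph is connected at every instant. A high-gain double integrator overshoots slightly each time it passes the error on.

Several ingredients have precedents. Separating the agents with bounded and unbounded gains is taken from [1]. Adversarial delays appear in the theory of chaotic relaxation [12]. Our condition on families is the analogue of all policies being proper in a stochastic shortest path problem [13]. For link failures it reduces to the strong robustness of [14].

Section II gives the model, Section III states the theorems, Section IV applies them, and Section V concludes. The proofs are in the appendices.

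## II. MODELLING OF IIDGs FOR DISTRIBUTED CONTROL

Let $\Delta Q_i$ be the reactive power contribution of the $i$th IIDG and $\alpha_i$ its participation factor. We take the reference $\Delta Q_{ref}$ to be constant, as the stability analysis in [1] does. The error $x_i=[\Delta Q_i/\alpha_i-\Delta Q_{ref},\ \Delta\dot Q_i/\alpha_i]^T$ then obeys a double integrator,
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

We work with the more general model
$$\dot x_i=Ax_i+B\big(u_i+f_i(t,x)\big),\qquad i=1,\dots,N,\tag{1}$$
where $x_i$ is the deviation from a common constant equilibrium and $x=(x_1,\dots,x_N)$. Throughout, $(A,B)$ is stabilizable and $B$ has full column rank.

The unknown functions $f_i$ are measurable in $t$, Lipschitz in $x$ uniformly in $t$, and vanish at $x=0$. They can represent electrical coupling left over by an imperfect linearization.

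## III. DISTRIBUTED COOPERATIVE CONTROL WITH SWITCHING AND DELAYS

Agent $i$ receives
$$\zeta_i(t)=\iota_i(t)x_i(t)+\sum_{j\ne i}a_{ij}(t)\big(x_i(t)-x_j(t-\tau_{ij}(t))\big).\tag{2}$$
The delays are measurable with values in $[0,\bar\tau]$. The weights $a_{ij}$ and $\iota_i$ are measurable with values in $\{0\}\cup[\underline a,\bar a]$, where $\underline a>0$. We extend the weights to negative times, periodically if they are periodic and by constants otherwise.

Agent $j$ is a *neighbor* of $i$ if $a_{ij}>0$, and $i$ is *pinned* if $\iota_i>0$. We assume throughout that the graph is *rooted* at every time: from every agent, a chain of neighbors leads to a pinned agent.

**Protocol [1]:**
$$\dot\rho_i=\zeta_i^TPBB^TP\zeta_i,\qquad u_i=-\rho_iB^TP\zeta_i,\tag{3}$$
where $P>0$ solves $PA+A^TP-PBB^TP+M=0$ for some $M>0$.

The protocol *achieves regulation* if $x(t)\to0$ and the gains stay bounded, for every continuous initial history and all $\rho_i(0)\ge0$. A solution *diverges* if both $x$ and $\rho$ are unbounded.

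We call the agent *overshooting* if it has one input, $f_i=0$, and $B^TPAB>0$. The inequality holds for every $M$ whenever the agent has order at least two and $\operatorname{tr}A\ge0$ (see Appendix A). Double integrators, longer integrator chains and harmonic oscillators are therefore overshooting.

**Definition 1** For $\tau\ge0$ and a set $E$ of agent–time pairs, let $\Phi_\tau(E)$ be the set of pairs $(i,t)$ such that

- $i$ is not pinned at time $t$, and
- for every neighbor $j$ of $i$ at time $t$, there is $t'\in[t-\tau,t]$ with $(j,t')\in E$.

Put $E_0=\{1,\dots,N\}\times\mathbb R$ and $E_{n+1}=\Phi_\tau(E_n)$. The *delay margin of the graph* is
$$\tau^*=\sup\{\tau\ge0:\ E_n=\emptyset\text{ for some }n\}\in[0,\infty].\tag{4}$$

Informally, $(i,t)\in E_n$ means that delays up to $\tau$ can hide the reference from the last $n$ generations of messages reaching $i$ at time $t$. The sets $E_n$ decrease with $n$ and increase with $\tau$, and $E_N=\emptyset$ when $\tau=0$. The number $\tau^*$ does not depend on the sizes of the weights, on the agent model, or on $M$. By induction on $n$,
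$$\emptyset\ne E\subset\Phi_\tau(E)\quad\Longrightarrow\quad\tau^*\le\tau.\tag{5}$$

**Theorem 1 (time-varying graph)**

*(a) If $\bar\tau<\tau^*$, then (3) achieves regulation for every model (1) and all delays bounded by $\bar\tau$.*

*(b) Let the weights be periodic and piecewise constant, let the agent be overshooting, and let $\bar\tau>\tau^*$. For any initial gains, there are an initial history and piecewise continuous delays bounded by $\bar\tau$ for which the solution diverges. If all initial gains are large enough, the history can be arbitrarily small.*

*Proof:* See Appendices A and B.

**Definition 2** Let $\mathcal F$ be a finite family of rooted weighted graphs. A nonempty set $S$ of agents is a *trap* if, for each $i\in S$, there is a graph in $\mathcal F$ in which $i$ is unpinned and has all its neighbors in $S$. This graph may depend on $i$.

If traps exist, their union $S^*$ is a trap. In a given graph, an agent of $S^*$ has *depth* $0$ if it is pinned or has a neighbor outside $S^*$. Otherwise its depth is one more than the least depth of its neighbors. Let $D\in\{1,\dots,N-1\}$ be the largest depth occurring in $\mathcal F$.

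The set $S^*$ can be computed in polynomial time. Start from all agents and repeatedly delete those that violate the trap condition.

**Theorem 2 (switched graph)**

*(a) If $\mathcal F$ has no trap, then $\tau^*=\infty$ for every measurable switching signal with values in $\mathcal F$.*

*(b) If $\mathcal F$ has a trap and $T_d>0$, then every signal with dwell time $T_d$ has $\tau^*\ge T_d/D$, and some periodic one has $\tau^*\le NT_d$.*

*Consequently, for an overshooting agent the following are equivalent:*

1. *$\mathcal F$ has no trap.*
2. *Protocol (3) achieves regulation for all switching signals and all bounded time-varying delays.*
3. *For some $\bar\tau>0$, it does so for all switching signals and all time-varying delays bounded by $\bar\tau$.*

*Proof:* See Appendix C.

The delays in Theorem 1(b) are of sample-and-hold type. The last theorem shows that failure does not require the delays to vary.

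**Theorem 3 (constant delay)** *Consider double integrators, any $M>0$ and any $\tau>0$. There is a network of five agents, one of them permanently pinned, with all delays equal to $\tau$, that has a divergent solution. Its graph switches with positive dwell time among three undirected trees with unit weights. The solution starts from large initial gains.*

*Proof:* See Appendix D.

**Remark 1** Since [1] allows any $\rho_i(0)\ge0$, Theorem 3 contradicts its Theorems 1 and 2. It does not contradict their delay-free case.

**Remark 2** Changing the adaptation law does not help if the gains stay large. The construction in Appendix B prevents $x(t)\to0$ for any causally generated, locally bounded gains that stay above a threshold $\rho_*$. For constant gains above $\rho_*$, the error grows exponentially.

## IV. CASE STUDIES

The following scenarios are consequences of the theorems for double-integrator IIDGs with time-varying delays.

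**Scenario 1:** *A rooted subgraph never fails.*

In any nonempty set $S$, take the agent closest to a pinned agent in the reliable subgraph. In every graph of the family, it is pinned or has a neighbor outside $S$. So there is no trap, and all bounded delays are tolerated. This covers fixed graphs, and also the ring with one designated lossy link simulated in [1].

**Scenario 2:** *Any $q$ links may be down at each time.*

Let the pinned set be fixed, and suppose the graph stays rooted when at most $q$ links are removed. A nonempty set is a trap exactly when it contains no pinned agent and each of its members has at most $q$ neighbors outside it.

Hence arbitrary switching with delays is tolerated if and only if every nonempty set of unpinned agents has a member with at least $q+1$ outside neighbors. This is strong $(q+1)$-robustness with respect to the pinned set [14], a notion developed for networks with malicious nodes.

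With a single lead IIDG and $q\ge1$, the followers always form a trap. Even the complete graph then admits divergence under arbitrarily small delays.

**Scenario 3:** *A ring with one lead, $N\ge3$, and at most one failed link at a time.*

The followers form a path $j_0,\dots,j_{N-2}$ and make up $S^*$, and $D=N-2$. By Theorem 2(b), $\tau^*\ge T_d/D$.

To attain this bound, put $\tau=T_d/D$. Connect the lead only to $j_0$ on $[0,T_d)$ and only to $j_D$ on $[T_d,2T_d)$, and repeat periodically. Let $E$ be the periodic set consisting of
$$(j_d,t)\quad\text{and}\quad(j_{D-d},T_d+t),\qquad 1\le d\le D,\quad 0\le t<d\tau .$$
For such a pair $(j_d,t)$, the neighbor $j_{d+1}$, if it exists, is in $E$ at time $t$. The neighbor $j_{d-1}$ is in $E$ at time $t$ or at time $t-\tau$. The other half period is symmetric, so (5) gives $\tau^*=T_d/D$.

Thus regulation is guaranteed if $T_d>(N-2)\bar\tau$, and divergence is possible if $T_d<(N-2)\bar\tau$. The simulations of [1] use a switching interval of $0.1$ s and a delay of $20$ ms. With these values for $T_d$ and $\bar\tau$, rings with $N\le6$ are safe and rings with $N\ge8$ are not.

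## V. CONCLUSION

Instantaneous connectivity does not guarantee that the adaptive protocol (3) works under delays. The condition $\bar\tau<\tau^*$ does, for all stabilizable agents. The threshold is exact for overshooting agents under periodic switching and time-varying delays. For these agents, freedom from both dwell-time and delay restrictions is equivalent to the absence of traps.

We have not decided the boundary case $\bar\tau=\tau^*$, or whether every family with a trap fails under constant delays. The divergent solutions are worst-case constructions. The outer loop that generates $\Delta Q_{ref}$ is not included in the analysis.

## APPENDIX A

An orthogonal change of input coordinates leaves the closed loop unchanged, so we may take $G=B^TPB$ diagonal. Let the columns of $V$ be a basis of $\ker B^TP$ with $V^TPV=I$. Put
$$y_i=B^TPx_i,\qquad z_i=V^TPx_i,\qquad v_i=B^TP\zeta_i .$$
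Then $x_i=BG^{-1}y_i+Vz_i$ and
$$\dot y_i=B^TPAx_i+Gf_i-\rho_iGv_i,\qquad \dot z_i=A_zz_i+B_zy_i,\qquad\dot\rho_i=v_i^Tv_i,\tag{A.1}$$
with $A_z=V^TPAV$ and $B_z=V^TPABG^{-1}$.

The Riccati equation gives $A_z+A_z^T=-V^TMV<0$, so $\|e^{A_zt}\|\le e^{-\lambda t}$ for some $\lambda>0$. For one input, $\operatorname{tr}A=B^TPAB/G+\operatorname{tr}A_z$, which proves the trace criterion of Section III.

With $d_i=\iota_i+\sum_ja_{ij}\in[\underline a,N\bar a]$, we have
$$v_i=d_i(y_i-r_i),\qquad r_i(t)=\sum_j\frac{a_{ij}(t)}{d_i(t)}\,y_j(t-\tau_{ij}(t)).\tag{A.2}$$
We use the maximum norm for $y_i,r_i,v_i$ and the Euclidean norm for $z_i$.

**Lemma 1** *There is $c_0$, independent of the gains, weights and delays, with the following property. Suppose $\Lambda$ bounds all $|y_i(t_0)|$ and $|z_i(t_0)|$, as well as all earlier values of $|y_j|$ that are read after $t_0$. Then $|y_i(t)|,|z_i(t)|\le\Lambda e^{c_0(t-t_0)}$ for $t\ge t_0$.*

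*Proof:* Let $\beta(t)=\Lambda'e^{c_0(t-t_0)}$ with $\Lambda'>\Lambda$, and consider the first time at which one of these norms equals $\beta$. Until then, $|r_i|\le\beta$. If $c_0$ is large, $|\dot z_i|$ and the first two terms of $\dot y_i$ are also bounded by $\dot\beta$.

So $|z_i|-\beta$ does not increase. Each component $\xi$ of $\pm y_i$ satisfies $\frac d{dt}(\xi-\beta)\le-g\rho_id_i(\xi-\beta)$, where $g$ is a diagonal entry of $G$. Both differences therefore stay negative, a contradiction. ∎

In particular, all solutions exist for all $t\ge0$.

*Proof of Theorem 1(a):* Choose $\tau>\bar\tau$ and $n$ with $E_n=\emptyset$, and put $h=\min\{1,\tau-\bar\tau\}$. Fix a solution. Let $X(t)$ be the maximum of $|x|$ on $[t-1,t]$. Let $\nu$ be the sum of $|v_i|$ over the agents whose gains are bounded, so that $\nu\in\mathcal L_2$. Constants denoted by $C$ do not depend on the number $\varepsilon$ below.

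***Step 1: every agent nearly copies its input.*** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $i$ and all large $t$,
$$|y_i(t)|\le\sup_{s\in[t-h,t]}|r_i(s)|+\varepsilon X(t)+C_\varepsilon\int_{t-1}^t\nu .\tag{A.3}$$

Suppose first that $\rho_i\to\infty$. Apply variation of constants to each component of $y_i$ on $[t-h,t]$. The kernel multiplying $r_i$ is nonnegative and has integral at most one. The remaining terms are at most
$$C\big(e^{-c\rho_i(t-h)h}+1/\rho_i(t-h)\big)X(t)$$
for some $c>0$. This gives (A.3).

Suppose next that $\rho_i$ is bounded, and let $h'\le h$. For $s\in[t-h',t]$, (A.1) and (A.2) give
$$|y_i(t)|\le|r_i(s)|+\frac{|v_i(s)|}{\underline a}+Ch'X(t)+C\int_{t-1}^t|v_i| .$$
Choose $h'$ with $Ch'\le\varepsilon$ and average over $s$.

***Step 2: contraction.*** Fix a large $t$. On $[t-(n+1)\tau,t]$, let $\bar Y$ be the maximum of all $|y_i|$, and let $\Delta$ be the maximum of the sum of the last two terms of (A.3). Put $b=\underline a/(2N\bar a)$. We claim that, for $k\le n$,
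$$(i,s)\notin E_k,\quad s\in[t-(n+1-k)\tau,t]\quad\Longrightarrow\quad|r_i(s)|\le(1-b^k)\bar Y+k\Delta .$$

The claim is vacuous for $k=0$. Let $k\ge1$. If $i$ is pinned at time $s$, then $|r_i(s)|\le(1-b)\bar Y$. Otherwise, some neighbor $j$ has $(j,s')\notin E_{k-1}$ for all $s'\in[s-\tau,s]$. Since $\bar\tau+h\le\tau$, (A.3) and the induction hypothesis give
$$|y_j(s-\tau_{ij}(s))|\le(1-b^{k-1})\bar Y+k\Delta .$$
This value has weight at least $b$ in $r_i(s)$, and the other values are at most $\bar Y$. The claim follows.

Since $E_n=\emptyset$, one more use of (A.3) yields
$$|y_i(t)|\le\gamma\bar Y+(n+1)\Delta,\qquad\gamma=1-b^n<1.\tag{A.4}$$

***Step 3: summation.*** Divide time into blocks of length $(n+1)\tau+1$. Let $Y_k$ and $Z_k$ be the maxima of all $|y_i|$ and all $|z_i|$ on block $k$. Then $\bar Y\le\max\{Y_{k-1},Y_k\}$ for $t$ in block $k$. For large $k$, (A.4) implies
$$Y_k\le\gamma Y_{k-1}+C\varepsilon(Y_k+Y_{k-1}+Z_k+Z_{k-1})+\nu_k,$$
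where $(\nu_k)\in\ell_2$ because $\nu\in\mathcal L_2$. Also,
$$Z_k\le Ce^{-\lambda k}+C\sum_{l\le k}e^{-\lambda(k-l)}Y_l .$$

By Young's inequality, the $\ell_2$ norm of every finite initial segment of $(Y_k)$ satisfies $\|Y\|\le(\gamma+C\varepsilon)\|Y\|+C'_\varepsilon$. For small $\varepsilon$, this gives $Y,Z\in\ell_2$, so $x(t)\to0$. Finally, $|v_i|\le C(Y_k+Y_{k-1})$ on block $k$. Hence every $v_i$ is in $\mathcal L_2$ and every gain is bounded. ∎

## APPENDIX B

*Proof of Theorem 1(b):* Here $y_i$ is scalar, and for a constant vector $b$,
$$\dot y_i=\kappa y_i+b^Tz_i-G\rho_iv_i,\qquad \kappa=B^TPAB/G>0.$$
Let $T$ be the period, and choose $\tau\in(\tau^*,\bar\tau)$.

***Step 1: a periodic schedule.*** Partition $\mathbb R$ periodically into intervals, called cells, on which the graph is constant. Take their lengths at most $(\bar\tau-\tau)/2$, with $0$ as an endpoint.

Let $S_k^n$ be the set of agents $i$ with $(i,t)\in E_n$ for some $t$ in cell $k$. These sets are periodic in $k$ and decrease with $n$. For large $n$ they therefore equal fixed sets $S_k$. The $S_k$ are not all empty, since no $E_n$ is empty.

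Every $i\in S_k$ is unpinned in cell $k$. Each of its neighbors $j\notin S_k$ belongs to $S_l$ for some earlier cell $l$ at distance at most $\tau$ from cell $k$. Let $l(j,k)$ be the latest such cell. It lies in the current or the preceding period, and its times differ from those of cell $k$ by at most $\bar\tau$.

Let $t_1$ be a quarter of the shortest cell length. The *slot* of a cell is its middle interval of length $h\le t_1$.

***Step 2: two comparison estimates.*** Below, positive constants $c,C$ do not depend on $h$, on the gains or on the period number. Let $L_S$ be a principal submatrix of $\operatorname{diag}(d_i)-[a_{ij}]$ for one of the graphs. By rootedness it is a nonsingular M-matrix, so $w=L_S^{-1}\mathbf 1>0$. Consider
$$\dot\xi=\big(\kappa I-G\operatorname{diag}(\rho_i)L_S\big)\xi+q(t),\qquad\rho_*\le\rho_i(t)\le\bar\rho.\tag{B.1}$$

The system matrix has nonnegative off-diagonal entries. For large $\rho_*$, its product with $w$ lies between $-C\bar\rho w$ and $-c\rho_*w$. We may therefore compare solutions with multiples $\mu(t)w$.

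First, if $|q|\le C$ and $|\xi(t')|\le C$, then
$$|\xi(t)|\le C\big(e^{-c\rho_*(t-t')}+1/\rho_*\big).\tag{B.2}$$

Second, suppose $q\ge\kappa/2$ and $\xi(t')\ge-2$ componentwise. A subsolution is given by $\mu(t')=-C$, with $\dot\mu=c+c\rho_*|\mu|$ while $\mu\le0$ and $\dot\mu=c-C\bar\rho\mu$ afterwards. It reaches zero in time $O(\rho_*^{-1}\ln\rho_*)$. So, if $\rho_*$ is large in terms of $h$,
$$\xi(t'+h)\ge(c/\bar\rho)\mathbf 1.\tag{B.3}$$

***Step 3: one period.*** Assume that all gains are at least $\rho_*$. Fix $\delta\in(0,1]$ with $4\delta|b|\le\kappa$. We construct increasing levels $m_n>0$ such that
$$|y_i(nT)|\le m_n,\qquad|z_i(nT)|\le\delta m_n.\tag{B.4}$$

During $[nT,(n+1)T)$ all delays are zero, with one exception. In slot $k$, on each link from $j\notin S_k$ to $i\in S_k$, we freeze $t-\tau_{ij}(t)$ at an instant of slot $l(j,k)$ at which $y_j=m_n$. These delays are at most $\bar\tau$. The following estimates, applied slot by slot, also show that the required instants exist.

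Divide $y$ and $z$ by $m_n$. Lemma 1 bounds them by $C$ throughout the period. Outside the slots, $y$ satisfies (B.1) with $S$ the set of all agents. By (B.2), the integral of $|y_i|$ over the period is at most $C(h+1/\rho_*)$. Hence
$$|z_i(t)|\le\delta e^{-\lambda(t-nT)}+C(h+1/\rho_*).$$

Choose $h$ small and then $\rho_*$ large. Then $|z_i|\le2\delta$ throughout the period, and $|z_i|\le\delta$ at its end. Also, $|y_i|\le1/2$ after any stretch of length $t_1/2$ that lies in one cell and outside its slot. In particular, this holds at the start of each slot and at the end of the period.

In slot $k$, no agent of $S_k$ is pinned and all inputs from outside $S_k$ equal $1$. So $\xi=(y_i-1)_{i\in S_k}$ satisfies (B.1) with $q_i=\kappa+b^Tz_i\ge\kappa/2$. Let $\bar\rho_n$ be the largest gain up to time $(n+1)T$. By (B.3), in the original scale, each $y_i$ with $i\in S_k$ rises during the slot from at most $m_n/2$ to at least
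$$m_{n+1}:=m_n(1+c/\bar\rho_n).\tag{B.5}$$
It therefore passes through both $m_n$ and $m_{n+1}$. This provides the instants needed in this period and the next, and (B.4) holds for $n+1$.

***Step 4: initialization.*** If all initial gains are at least $\rho_*$, take the constant history $y_i=m_0$, $z_i=0$, with any $m_0>0$.

For other initial gains, take a continuous history with $y_i=m_0$ up to time $-t_1$, $x_i(-t_1/2)=0$ and $x_i(0)=HB$. On $[0,t_1]$, let all links read the instant $-t_1/2$, so that $v_i=d_iy_i$.

If $\rho_i(t_1)\le\rho_*$, then $\int_0^{t_1}u_i^2\le\rho_*^3$, so $y_i(t)=HB^TPe^{At}B+O(1)$ as $H\to\infty$. For large $H$ this contradicts $\int_0^{t_1}v_i^2\le\rho_*$. Thus all gains exceed $\rho_*$ at time $t_1$. The solution on $[0,t_1]$ does not depend on $m_0$, so Step 3 applies from time $t_1$ once $m_0$ is large enough.

***Step 5: divergence.*** If $m_n$ were bounded, the $v_i$ would be bounded and $\bar\rho_n=O(n)$. Then (B.5) would force $m_n\to\infty$. Hence $m_n\to\infty$.

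In each slot with $S_k\ne\emptyset$, some $y_i$ rises by at least $m_n/2$. For small $h$, the term $\kappa y_i+b^Tz_i$ contributes at most $m_n/4$ to this rise. So $\int|u_i|\ge cm_n$ over the slot. Bounded gains would give $u_i\in\mathcal L_2$, so the gains are unbounded. ∎

## APPENDIX C

*Proof of Theorem 2:* Let $S^0$ be the set of all agents. Let $S^{k+1}$ consist of the agents that, in some graph of $\mathcal F$, are unpinned and have all their neighbors in $S^k$. These sets decrease and contain every trap. Thus $S^N=S^*$, and this set is empty if there is no trap. By induction, $E_k\subset S^k\times\mathbb R$ for every signal and every $\tau$. This proves (a).

For (b), let $\tau<T_d/D$ and suppose that $E_{N+n}\ne\emptyset$. A pair in $E_{N+1}$ has depth at least one in its current graph. Start from a pair in $E_{N+n}$. Repeatedly pass to a neighbor of smaller depth, at the time supplied by Definition 1.

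This gives $n$ pairs in $E_{N+1}$ whose times are nonincreasing and span at most $(n-1)\tau$. Within one interval of constancy their depths decrease strictly, so each such interval contains at most $D$ of them. Therefore
$$n\le D\big(2+(n-1)\tau/T_d\big),$$
which is false for large $n$. Hence $\tau^*\ge T_d/D$.

For the upper bound, give the agents of a trap cyclic turns of length $T_d$. During the turn of $i$, use the graph that Definition 2 provides for $i$. The set $E$ of pairs $(i,t)$ with $t$ in a turn of $i$ satisfies (5) with $\tau=NT_d$.

Finally, statement 1 implies statement 2 by (a) and Theorem 1(a), and 2 implies 3. If there is a trap, take $T_d<\bar\tau/N$. Then (b) and Theorem 1(b) show that 3 fails. ∎

## APPENDIX D

*Proof of Theorem 3:* Write $B^TP=[k_1\ k_2]$, where $k_1,k_2>0$. In this appendix, $z_i$ denotes $k_1$ times the first component of $x_i$. Rescaling time, amplitudes and gains by positive constants gives
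$$\dot y_i=y_i-z_i-\rho_iv_i,\qquad\dot z_i=y_i-z_i,\qquad\dot\rho_i=v_i^2.\tag{D.1}$$
We keep the name $\tau$ for the rescaled delay.

***Step 1: the network.*** The agents are $0,1,2,1',2'$, and agent $0$ is pinned. The three trees are:

- $\mathcal G_0$, the star centered at $0$;
- $\mathcal G_1$, the path $1,2,0,2',1'$;
- $\mathcal G_2$, the path $2,1,0,1',2'$.

Take initial data with $x_0=0$, $x_{i'}=-x_i$ and $\rho_{i'}=\rho_i$. By uniqueness these relations persist, so only agents $1$ and $2$ matter. In $\mathcal G_0$ we have $v_i=y_i$. In $\mathcal G_i$, with $j$ the other of the two agents,
$$v_i=y_i-y_j(t-\tau),\qquad v_j=2y_j-y_i(t-\tau).$$

Constants $C$ now depend only on $\tau$. We first fix a small $w\le\min\{1,\tau/8\}$ and then a large $R_0$. Both initial gains are at least $R_0$.

The history of agent $2$ is zero. The history of $y_1$ is smooth, takes values in $[0,R_0]$, is supported in $(-w,0)$, and equals $R_0$ on the middle half of that interval. We choose the history of $z_1$ so that, at all times,
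$$z_i(t)=\int_{-w}^te^{-(t-s)}y_i(s)\,ds.\tag{D.2}$$

The two agents pass this pulse back and forth. The *carrier* $i_k$ is agent $1$ for even $k$ and agent $2$ for odd $k$. Put
$$t_0=-w,\qquad\epsilon_k=1/\rho_{i_k}(t_k+w),\qquad t_{k+1}=t_k+\tau+\epsilon_k .$$
Use $\mathcal G_{i_k}$ on the *window* $[t_k,t_k+w)$ for $k\ge1$, and $\mathcal G_0$ at all other times. This recursion defines a switching signal with dwell time $w$.

Define
$$p_k(s)=y_{i_k}(t_k+s),\qquad \hat p_k(s)=p_k(s+\epsilon_k),\qquad \theta_k(s)=1/\rho_{i_k}(t_k+s).$$
For $k\ge1$ and $s\in[0,w]$, (D.1) reads
$$\hat p_{k-1}=p_k+\theta_k\big(p_k'-p_k+z_{i_k}(t_k+s)\big).\tag{D.3}$$
Put $\delta_k=\theta_k(0)-\epsilon_k$. For each agent, the intervals $[\epsilon_k,\theta_k(0)]$ do not overlap and lie in $[0,1/R_0]$. Hence $\sum_k\delta_k\le2/R_0$.

***Step 2: the induction hypothesis.*** Put $R_k=R_0e^{\epsilon_1+\dots+\epsilon_k}$ and $h_k=R_k^{-0.3}$. Let $\mathcal C_k$ be the set of smooth functions $\psi$ supported in $[h_k,w-h_k]$ with
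$$|\psi|\le1,\qquad\int|\psi'|\le2,\qquad\int|\psi''|\le1/h_k .$$
These sets increase with $k$. We measure the pulse by
$$m_k=\sup_{\psi\in\mathcal C_k}\Big|\int\psi\hat p_k\Big| .$$
Let $Y_k$ be the maximum of all $|y_i|$ and $|z_i|$ up to time $t_{k+1}$. Let $Z_k$ be the maximum of all $|z_i|$ up to time $t_k+w$. We prove
$$Y_k\le R_k^{1.1},\qquad m_k\ge R_k^{0.9},\qquad\max_{l\le k}m_l\le2m_k,\qquad\epsilon_k\le R_k^{-0.6}.\tag{D.4}$$

Outside its windows, an agent's input $r_i$ in (A.2) is zero or half an earlier value. Since the gains exceed $4$, only a carrier inside its window can set a new maximum. So $Y_0=R_0$. Also $m_0\ge wR_0/4\ge2R_0^{0.9}$, and (D.4) holds for $k=0$.

Assume (D.4) for all indices below $k$. Then $\theta_k(0)\le2R_k^{-0.6}$. This follows from $\theta_k(0)\le\epsilon_{k-2}$, or from the initial gain if $k=1$. Evaluating (D.3) where $|p_k|$ attains a new maximum gives
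$$Y_k\le Y_{k-1}+\theta_k(0)(Y_k+Z_k).\tag{D.5}$$
In particular, $Y_k\le2Y_{k-1}$.

***Step 3: the slow state.*** For $l<k$, agent $i_l$ rests on $[t_l+w,t_{l+2}]$. Let $b_l$ be the maximum of $|y_{i_l}|$ on $[t_l+\tau/2,t_{l+2}]$, and put $b_{-1}=0$. During this rest the agent's input is at most $b_{l-1}/2$ in magnitude, so
$$|y_{i_l}(t)|\le Y_le^{-(t-t_l-w)/\epsilon_l}+4\epsilon_lY_l+b_{l-1}/2 .$$
Thus $b_l\le b_{l-1}/2+CR_l^{0.5}$. It follows that $b_l$, the integral of $|y_{i_l}|$ over the rest, and $|p_k(0)|$ are all at most $CR_k^{0.5}$.

Now consider a window $l\le k$ and any $s_1\in[0,w]$. The kernel $e^{s-s_1}\mathbf 1_{[0,s_1]}(s)$ is bounded by one and has total variation at most two. Cut it off near $0$ and $w$, and mollify it at scale $Ch_l$. This gives $\psi\in\mathcal C_l$ such that $\psi(\cdot-\epsilon_l)$ is within $Ch_l$ of the kernel in $\mathcal L_1$. Therefore
$$\Big|\int_0^{s_1}e^{s-s_1}p_l(s)\,ds\Big|\le m_l+Ch_lY_l\le m_l+CR_k^{0.8}.$$

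Successive windows and rests enter (D.2) with geometrically decreasing weights. Put $\mu_k=\max\{m_{k-1},m_k\}$, so that $R_k^{0.9}/2\le\mu_k\le wY_k$. We obtain
$$Z_k\le C\mu_k\le CwY_k.\tag{D.6}$$

For small $w$, (D.5) now gives $\ln(Y_k/Y_{k-1})\le1.1(\epsilon_k+\delta_k)$. Summing these inequalities yields
$$Y_k\le R_0(R_k/R_0)^{1.1}e^{2.2/R_0}\le R_k^{1.1}.$$

***Step 4: growth of the pulse.*** Let $\psi\in\mathcal C_{k-1}$, $\tilde\psi=\psi(\cdot-\epsilon_k)$ and $\tilde\theta=\theta_k-\epsilon_k$. Write $z$ for $z_{i_k}(t_k+s)$. Multiplying (D.3) by $\psi$ and integrating by parts gives
$$\begin{aligned}\int\psi\hat p_{k-1}-(1-\epsilon_k)\int\psi\hat p_k={}&\int(\psi-\epsilon_k\psi'-\tilde\psi)p_k-\epsilon_k\int(\psi-\tilde\psi)p_k\\&-\int(\tilde\theta\psi)'p_k-\int\tilde\theta\psi(p_k-z)+\epsilon_k\int\psi z .\end{aligned}$$

The function $\tilde\theta$ decreases from $\delta_k$ to $0$. The five terms on the right are therefore bounded, in order, by
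$$\frac{\epsilon_k^2Y_k}{2h_k},\qquad2\epsilon_k^2Y_k,\qquad3\delta_kY_k,\qquad2\delta_kY_k,\qquad\epsilon_kwZ_k .$$
We have $\epsilon_kY_k/h_k\le CR_k^{0.8}$. Using (D.6), for small $w$ and large $R_0$ we get
$$m_{k-1}\le(1-\epsilon_k)m_k+(0.05\,\epsilon_k+\eta_k)\mu_k,\qquad\eta_k=C\delta_kR_k^{0.2}.$$

Since $R_k^{0.2}\le C\theta_k(0)^{-1/3}$, we have $\eta_k\le C\int_{\epsilon_k}^{\theta_k(0)}s^{-1/3}ds$. The sum of the $\eta_l$ up to index $k$ is therefore at most $CR_0^{-2/3}$.

Whichever of $m_{k-1}$ and $m_k$ is larger, it follows that
$$\ln(m_k/m_{k-1})\ge0.9\,\epsilon_k-2\eta_k .$$
Summing gives $m_k\ge\frac12m_l(R_k/R_l)^{0.9}$ for all $l\le k$. This proves the second and third inequalities in (D.4).

***Step 5: growth of the gain.*** On $[0,w]$ we have $\max|p_k|\ge m_k/w$. Also, $\frac d{dt}(y_i-z_i)=-\rho_iv_i$. Step 3 and the Cauchy–Schwarz inequality give
$$\frac{m_k}{w}\le|p_k(0)|+2Z_k+\int_{t_k}^{t_k+w}\rho_{i_k}|v_{i_k}|\le Cm_k+\epsilon_k^{-3/2}.$$
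For small $w$, this implies $\epsilon_k\le m_k^{-2/3}\le R_k^{-0.6}$. The induction is complete.

If $R_k$ were bounded, the state would be bounded and the gains would grow at most linearly. Then $\sum_k\epsilon_k=\infty$, which contradicts the definition of $R_k$. So $R_k\to\infty$. By (D.4), $m_k\to\infty$ and $\epsilon_k\to0$, so the state and the gains are unbounded. ∎
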